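\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[left=25mm, right=25mm, top=30mm, bottom=30mm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newtheorem{prob}[theo]{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}^{*}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hx}{\hat{\xi}}

\title{A short proof of the optimality of the\\
Chassaing--Gerin cardinality estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giroire's algorithm \textsc{MinCount} estimates the number $\theta$ of distinct
words in a stream from a few order statistics of their hashed values. Chassaing
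and Gerin found an estimator whose quadratic error is asymptotically minimal
among those that are unbiased in a limiting Gamma model, and they gave a
Cram\'er--Rao bound for biased estimators. Their proof transfers quadratic errors
from the Gamma model to the true one. This note does without that transfer.

First, optimality follows from an exact orthogonality relation in the true model.
The error term $o(\theta^2)$ becomes exponentially small.

Second, the bound for biased estimators follows from the Cauchy--Schwarz
inequality. For nonnegative estimators, the error term $o(\theta^2)$ becomes
$\cO(\theta)$.
\end{abstract}

\section{Introduction}

A long sequence of words is read once, by a machine whose memory is far too small
to hold a list of the words already met. The machine is asked for the number
$\theta$ of distinct words. It can only give an approximate answer, computed from
the small summary that it has kept.

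\begin{prob}\label{Prob}
Which function of the summary estimates $\theta$ with the least quadratic error?
\end{prob}

\subsection{Approximate counting}

Following Flajolet and Martin \cite{FM}, each word is sent to $[0,1]$ by a hash
function, so that repetitions have no effect. We make the usual idealization:
the distinct hashed values are $\theta$ independent uniform random variables.
Indyk and Woodruff \cite{IW} gave lower bounds on the memory that any algorithm
needs to reach a prescribed accuracy. Problem~\ref{Prob} is narrower, since the
summary is fixed, and it has a sharp answer for the summary used by Giroire
\cite{Gi}.

\subsection{The \textsc{MinCount} algorithm}

Fix integers $k\ge2$ and $m\ge1$, and put $M=km$. The algorithm keeps the $k$
smallest hashed values in each interval $[\frac{i-1}m,\frac im)$, $1\le i\le m$.
Let $X_i$ be the distance from $\frac{i-1}m$ to the $k$-th of these values, with
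$X_i=1/m$ if the interval receives fewer than $k$ values. The algorithm returns a
function $f$ of $X=(X_1,\dots,X_m)$, whose quadratic error is
\[
R_\theta(f)=\E_\theta\big[(f(X)-\theta)^2\big]\in[0,\infty].
\]
Chassaing and Gerin \cite{CG} proposed the function
\[
\hx=\frac{M-1}{S},\qquad\text{where }S(x)=x_1+\dots+x_m .
\]
Their main result \cite[Theorem 3.1]{CG} says that $\hx$ is asymptotically
optimal among estimators that are unbiased when the $X_i$ are replaced by
independent Gamma variables. It also bounds the error of biased estimators from
below. They apply the Lehmann--Scheff\'e and Cram\'er--Rao theorems in the Gamma
model, and return to the true model through a two-sided comparison of quadratic
errors \cite[Proposition 2.1]{CG}. Most of the work lies in this comparison,
which uses Hoeffding's inequality, a cutoff depending on $\theta$, and separate
estimates of four integrals.

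The proof below never compares the two quadratic errors. It rests on the fact that
\begin{center}
\begin{minipage}{120mm}\itshape
near the origin, the true law of $X$ differs from the Gamma law by a factor that
depends only on $S$.
\end{minipage}
\end{center}
An unbiased estimator differs from $\hx$ by a term orthogonal to all functions
of $S$. This orthogonality is unaffected by such a factor, so optimality reduces
to Pythagoras' theorem. For biased estimators, we put the factor inside the
Cauchy--Schwarz inequality, where it multiplies an explicit function and not the
unknown estimator.

The ingredients are classical. The orthogonality argument is that of
Rao--Blackwell and Lehmann--Scheff\'e \cite{LS}, and \cite[Section 3.1]{CG}
already applies the latter theorem in the true model when $m=1$. Using
Cauchy--Schwarz with a likelihood ratio is familiar from Chapman and Robbins
\cite{CR} and from bounds for misspecified models \cite{FGGR}. The estimator
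$\hx$ itself was analysed by Beyer et al.\ \cite{Be} for $m=1$, and in the variant
$k=1$ by Lumbroso \cite{Lu} (mean, variance, limit law) and Gerin \cite{Ge}
(deviations). Clifford and Cosma \cite{CC} and Cohen \cite{Co} apply estimation
theory to related summaries, notably those built from independent hash functions.
We know of no proof of the theorem for general $(k,m)$ other than the original one.

\medskip
\noindent{\bf Structure of the paper.} Section~\ref{Sec:Models} describes the two
models and proves the two inequalities that we need. Section~\ref{Sec:Opt} states
and proves the theorem. It ends with an example, not used in the proof, showing
that a sign condition inherited from \cite{CG} cannot be dropped. Apart from
elementary integration, the only result quoted is the uniqueness theorem for
Laplace transforms.

\section{Estimation in the true and asymptotic models}\label{Sec:Models}

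\subsection{The two models}

All densities on $(0,\infty)^m$ are taken with respect to
\[
\mu(dx)=\prod_{i=1}^m\frac{x_i^{k-1}}{(k-1)!}\,dx_i .
\]
In the \emph{asymptotic model}, $\theta>0$ is real and the coordinates are
independent Gamma variables with shape $k$ and rate $\theta$. Their joint density is
\[
q_\theta=\theta^Me^{-\theta S},
\]
and we write $\Es_\theta g=\int g\,q_\theta\,d\mu$. In this model $T=\theta S$ has
the Gamma law with shape $M$ and rate $1$. Equivalently, the image of $\mu$ under
$S$ is $s^{M-1}ds/(M-1)!$.

In the \emph{true model}, $\theta\ge M$ is an integer and we write
$\E_\theta g=\E_\theta[g(X)]$. Set
\[
\delta=\frac1{2m},\qquad B=\{S<\delta\},\qquad \eps_\theta=e^{-\delta\theta/2},
\qquad(\theta)_M=\theta(\theta-1)\cdots(\theta-M+1).
\]
Asymptotic statements refer to integers $\theta\to\infty$, with $k$, $m$ and the
estimator fixed. The following formula is also used in \cite[Section 2.3]{CG}.

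\begin{prop}\label{Prop:Density}
On $B$, the law of $X$ has density $p_\theta=(\theta)_M\,(1-S)^{\theta-M}$.
\end{prop}

\begin{proof}
When $X\in B$, every interval receives at least $k$ values. There are $(\theta)_M$
ways to choose, in order, the $M$ words whose values are kept. The other
$\theta-M$ values must avoid $m$ disjoint intervals of total length $S$, which has
probability $(1-S)^{\theta-M}$. Integrating out the $k-1$ ordered values that
precede $x_i$ in its interval gives the factor $x_i^{k-1}/(k-1)!$ of $\mu$.
\end{proof}

\begin{coro}\label{Cor:Risk}
Let $M\ge3$ and $V_\theta=\E_\theta[(\hx-\theta)^2\one_B]$. Then
\[
R_\theta(\hx)=V_\theta+\cO(\eps_\theta)
=\frac{\theta(\theta-M+1)}{M-2}+\cO(\eps_\theta).
\]
\end{coro}

\begin{proof}
On $(0,\delta)$, the density of $S(X)$ is
$(\theta)_M(1-s)^{\theta-M}s^{M-1}/(M-1)!$, which is that of a
Beta$(M,\theta-M+1)$ variable $U$. In particular
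\[
\Prob(X\notin B)=\Prob(U\ge\delta)\le\theta^M(1-\delta)^{\theta-M}.
\]
For $s\ge\delta$ and $\theta\ge M/\delta$ we have $|(M-1)/s-\theta|\le\theta$.
Hence $R_\theta(\hx)$ and $\E[((M-1)/U-\theta)^2]$ both differ from $V_\theta$ by
at most $\theta^2\Prob(U\ge\delta)=\cO(\eps_\theta)$. The Beta integrals
$\E[U^{-1}]=\frac{\theta}{M-1}$ and
$\E[U^{-2}]=\frac{\theta(\theta-1)}{(M-1)(M-2)}$ give
$\E[((M-1)/U-\theta)^2]=\frac{\theta(\theta-M+1)}{M-2}$.
\end{proof}

\subsection{Lehmann--Scheff\'e and Cram\'er--Rao in the true model}

By an \emph{estimator} we mean a measurable function
$f:(0,\infty)^m\to\mathbb{R}$ whose bias in the asymptotic model,
\[
b(\theta)=\Es_\theta f-\theta,
\]
is defined: for some $\theta_0\ge0$, we have $\Es_\theta|f|<\infty$ for all
$\theta>\theta_0$. We fix $a>\theta_0$. Note that
$\Es_\theta\hx=\theta(M-1)\Es_\theta[1/T]=\theta$.

We use the following fact \cite[Section XIII.1]{Fe}: two finite measures on
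$[0,\infty)$ whose Laplace transforms agree on $[0,\infty)$ are equal.

\begin{prop}\label{Prop:LS}
If $M\ge3$ and $b\equiv0$, then $R_\theta(f)\ge V_\theta$ for every integer
$\theta\ge M$.
\end{prop}

\begin{proof}
Since $f$ and $\hx$ are both unbiased, $\int(f-\hx)e^{-tS}d\mu=0$ for all $t\ge a$.
The images under $S$ of the two finite measures $(f-\hx)_\pm\,e^{-aS}\mu$ thus have
the same Laplace transform, so they are equal. Consequently
\begin{equation}\label{Eq:Orth}
\int(f-\hx)\,\phi(S)\,d\mu=0
\end{equation}
for every measurable $\phi$ such that the integrand is integrable.

We may assume $R_\theta(f)<\infty$. Then $f-\hx$ and $\hx-\theta$ are square
integrable in the true model, so \eqref{Eq:Orth} applies to
$\phi(S)=(\hx-\theta)\,p_\theta\one_B$, which is indeed a function of $S$. It
gives $\E_\theta[(f-\hx)(\hx-\theta)\one_B]=0$, whence
\[
R_\theta(f)\ge\E_\theta[(f-\theta)^2\one_B]
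=V_\theta+\E_\theta[(f-\hx)^2\one_B]\ge V_\theta. \qedhere
\]
\end{proof}

Now let $b$ be arbitrary. For $\theta>a$ we have
$Se^{-\theta S}\le e^{-aS}/(\theta-a)$. By dominated convergence,
$\theta+b(\theta)=\theta^M\int fe^{-\theta S}d\mu$ is therefore continuously
differentiable on $(\theta_0,\infty)$, and can be differentiated under the
integral sign. Put $Z=M-T$, so that $\Es_\theta Z=0$ and $\Es_\theta Z^2=M$. We get
\begin{equation}\label{Eq:Score}
D(\theta):=\theta\,(1+b'(\theta))=\Es_\theta[fZ]=\Es_\theta[(f-\theta)Z].
\end{equation}
The next proposition bounds the last expectation directly by the \emph{true}
quadratic error.

\begin{prop}\label{Prop:CR}
Let $Y$ be $Z$, its positive part $Z_+$ or its negative part $Z_-$. Let
$\sigma_Y=(\Es_\theta Y^2)^{1/2}$, a positive number independent of $\theta$. Then
\[
\big|\Es_\theta[(f-\theta)Y]\big|
\le\big(\sigma_Y+\cO(1/\theta)\big)\sqrt{R_\theta(f)}+\cO(\eps_\theta).
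\]
\end{prop}

\subsection{Proof of Proposition \ref{Prop:CR}}

On $B$ we have $S\le1/2$, hence $-\ln(1-S)\le S+S^2$ and
$\theta S^2=T^2/\theta\le T/2$. Together with $e^u\le1+ue^u$, this gives
\[
\frac{q_\theta}{p_\theta}\le\Big(1-\frac M\theta\Big)^{-M}e^{\theta S^2}
\le\big(1+\cO(1/\theta)\big)\Big(1+\frac{T^2e^{T/2}}{\theta}\Big).
\]
As $\Es_\theta[Y^2T^2e^{T/2}]$ is a finite constant, Cauchy--Schwarz yields
\[
\Big(\int_B(f-\theta)Yq_\theta\,d\mu\Big)^2
\le\int_B(f-\theta)^2p_\theta\,d\mu\ \int_BY^2\,\frac{q_\theta}{p_\theta}\,q_\theta\,d\mu
\le R_\theta(f)\,\big(\sigma_Y^2+\cO(1/\theta)\big).
\]
Outside $B$, for $\theta\ge\max(a,1)$, we use
$e^{-\theta S}\le e^{-(\theta-a)\delta}e^{-aS}$ to get
\[
\int_{B^c}|(f-\theta)Y|\,q_\theta\,d\mu
\le\theta^{M+2}e^{-(\theta-a)\delta}\int(1+|f|)(M+S)\,e^{-aS}d\mu
=\cO(\eps_\theta),
\]
the last integral being finite because $a>\theta_0$. \qed

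\section{Optimality of $\hx$}\label{Sec:Opt}

\begin{theo}[Chassaing--Gerin, with sharper error terms]\label{Th:Main}
Let $f$ be an estimator. Its bias $b$ is continuously differentiable, and the
following hold.
\begin{enumerate}
\item[(i)] If $f\ge0$, then
\begin{equation}\label{Eq:Add}
R_\theta(f)\ge\frac{\theta^2}{M}\,(1+b'(\theta))^2-\cO(\theta).
\end{equation}
Whatever the sign of $f$,
\begin{equation}\label{Eq:Mult}
\big(1+\cO(1/\theta)\big)\,R_\theta(f)\ge\frac{\theta^2}{M}\,(1+b'(\theta))^2-o(1).
\end{equation}
\item[(ii)] If $M\ge3$ and $b\equiv0$, then, whatever the sign of $f$,
\[
R_\theta(f)\ge R_\theta(\hx)-\cO(\eps_\theta),
\qquad\text{and}\qquad
R_\theta(\hx)=\frac{\theta^2}{M-2}+\cO(\theta).
\]
\end{enumerate}
\end{theo}

\begin{rem}
Theorem 3.1 of \cite{CG} consists of the differentiability of $b$, of
\eqref{Eq:Add} and of (ii), with error terms $o(\theta^2)$. It assumes that $f$ is
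continuous and grows at most polynomially at $0$; neither is needed here. It
presupposes, as we do, that $b$ is defined. The condition $f\ge0$ is not repeated
in that statement, but it is a hypothesis of \cite[Proposition 2.1]{CG}, on which
the proof there rests. Section~\ref{Sec:m1} shows that the bound is false without it.
\end{rem}

\begin{proof}
Differentiability was established with \eqref{Eq:Score}. Part (ii) is
Proposition~\ref{Prop:LS} combined with Corollary~\ref{Cor:Risk}.

For (i), write $R=R_\theta(f)$ and $D=D(\theta)$. By \eqref{Eq:Score} and
Proposition~\ref{Prop:CR} with $Y=Z$,
\[
|D|\le\big(\sqrt M+\cO(1/\theta)\big)\sqrt R+\cO(\eps_\theta).
\]
Squaring, with $(u+v)^2\le(1+1/\theta)u^2+(1+\theta)v^2$, gives \eqref{Eq:Mult}.

Finally let $f\ge0$. We have $\sigma:=\max(\sigma_{Z_+},\sigma_{Z_-})<\sqrt M$,
because $\sigma_{Z_+}^2+\sigma_{Z_-}^2=M$. Fix $K>0$ with
$\sigma+\sigma/K<\sqrt M$. If $R\le K^2\theta^2$, then \eqref{Eq:Mult} gives
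\eqref{Eq:Add}. Suppose $R>K^2\theta^2$. Since $D$ is the difference of the two
nonnegative numbers $\Es_\theta[fZ_\pm]$, Proposition~\ref{Prop:CR} gives, for
$\theta$ large,
\[
|D|\le\max_\pm\Es_\theta[fZ_\pm]
\le(\sigma+o(1))\sqrt R+\sigma\theta+o(1)\le\sqrt{MR}.
\]
This is \eqref{Eq:Add} with no error term.
\end{proof}

\subsection{The case $m=1$}\label{Sec:m1}

When $m=1$, $S$ is the identity and $X$ has the Beta$(M,\theta-M+1)$ law. By
\eqref{Eq:Orth}, whose proof needs only $M\ge2$, an unbiased estimator then equals
$\hx$ almost everywhere. This settles the case $M=2$ left out of (ii): there
$R_\theta(f)=R_\theta(\hx)=\infty$.

The case $m=1$ also shows that, for estimators taking both signs, the factor
$1+\cO(1/\theta)$ in \eqref{Eq:Mult} cannot be improved in order of magnitude, nor
traded for an additive error $o(\theta^2)$.

\begin{prop}
Let $m=1$ and $k=M=20$. There is a continuous function $f$ on $(0,\infty)$, with
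$x^5f(x)$ bounded, such that along a sequence of integers $\theta\to\infty$,
\[
\frac{D(\theta)^2}{M}=M\theta^4+\cO(\theta^2),\qquad
R_\theta(f)=M\theta^4-M(M+3)\theta^3+\cO(\theta^2).
\]
\end{prop}

\begin{proof}
Let $\theta_j=2^{5^j}$ for $j\ge1$. The intervals
$I_j=[\theta_j^{-2},\theta_j^{-1/2}]$ are disjoint. The function
$\ell_j(x)=\theta_j^2(M-\theta_jx)$ satisfies $|\ell_j(x)|\le(M+1)x^{-5}$ for
$x\le\theta_j^{-1/2}$. We can therefore choose $f$ continuous, equal to $\ell_j$
on each $I_j$, and with $x^5f(x)$ bounded.

Take $\theta=\theta_j\ge2M$. In both models the Lebesgue density is at most
$\theta^Mx^{M-1}e^{-\theta x/2}$. Consider the integrals that define $R_\theta$
and $D(\theta)$, for either $f$ or $\ell_j$. The region to the left of $I_j$
contributes $\cO\big(\theta^M\int_0^{\theta^{-2}}x^{M-11}dx\big)=\cO(1)$. The
region to the right contributes at most a power of $\theta$ times
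$e^{-\sqrt\theta/4}$. So, at the cost of an error $\cO(1)$ in $R_\theta$ and in
$D(\theta)$, we may replace $f$ by $\ell_j=\theta^2Z$. For this function
$D(\theta)=M\theta^2$, and the mean and variance of the Beta law give
\[
R_\theta(\ell_j)=\theta^6\,\frac{M(\theta+1-M)}{(\theta+1)^2(\theta+2)}
+\Big(\frac{M\theta^2}{\theta+1}-\theta\Big)^2
=M\theta^4-M(M+3)\theta^3+\cO(\theta^2). \qedhere
\]
\end{proof}

\end{document}
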